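# Stabilizing Top Responsive Hedonic Games without Informative Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliwinski and Zick showed that Top Responsive hedonic games can be PAC stabilized if utilities are *informative*, meaning that they reveal how players' choice sets compare. We determine the cost of dropping this assumption. From samples alone, the optimal error at arbitrarily high confidence is exactly $1/2$, even for the subclass of $\mathcal B$-games. If the learner may also choose coalitions and observe their members' utilities, then fewer than $1/\varepsilon$ such queries give error $\varepsilon$, for any number of players. This is optimal for Top Responsive games, including the leading constant: at any fixed confidence, $(1-o(1))/\varepsilon$ queries are necessary in the worst case.

## 1 Introduction

In a hedonic game, players have preferences over the coalitions they may join, and a designer looks for a partition that no coalition wishes to abandon. Sliwinski and Zick [9] study a designer who sees only sampled coalitions and their members' utilities. Her partition is *PAC stable* if a fresh sample is unlikely to block it.

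Their main positive result is that Top Responsive games can be PAC stabilized. It assumes that the utilities disclose *why* one coalition is preferred to another: because it contains a better group of partners, or only because of the other players who come along. Some assumption is needed. For $\mathcal B$-games, a subclass of Top Responsive games, [9, Proposition 4.8] sketches an example that rules out error below $1/5$. This leaves open how much of the positive result survives:

> *If utilities only encode preferences, how stable a partition can be learned, and how much further information is needed to make the error small?*

### 1.1 Our Contributions

Table 1 summarizes our answers.

| Hedonic Games | Optimal error from samples | Value queries for error $\varepsilon\to0$ |
|---|---|---|
| Top Responsive | $1/2$ | $(1+o(1))/\varepsilon$ |
| $\mathcal B$-games | $1/2$ | between $(1/3-o(1))/\varepsilon$ and $1/\varepsilon$ |

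Table 1: Results for arbitrary representation functions, in the worst case over distributions and numbers of players. The optimal error must be guaranteed at every confidence level. The query bounds hold at any fixed confidence level.

From samples alone, any error above $1/2$ can be achieved in *every* hedonic game. We show that no error below $1/2$ can be guaranteed for $\mathcal B$-games, even with unlimited samples (Theorem 4.2). These games always have a stable partition, yet without informativity their optimal error equals that of unrestricted hedonic games. If the distribution uses at most two coalition sizes, the optimal error for $\mathcal B$-games is exactly $2/5$ (Theorem 4.3).

We then allow *value queries*, each of which returns the same data as one sample, for a coalition chosen by the learner. With $q$ queries, the error for Top Responsive games can be brought arbitrarily close to $1/(q+2)$ in polynomial time (Theorem 4.4). Our main lower bound shows that this is asymptotically optimal, even if the distribution is known and its coalitions have at most four members (Theorem 4.5).

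### 1.2 Related Work

$\mathcal B$-preferences are due to Cechlárová and Romero-Medina [3]. Alcalde and Revilla [1] introduce Top Responsive games and find a core stable partition with the Top Covering Algorithm. Our algorithm builds on its sample-based version in [9], which estimates choice sets by intersecting sampled coalitions. Value queries are the analogue of membership queries in concept learning [2].

Jha and Zick [8] reduce PAC stabilization to finding a partition consistent with the sample. This lowers the sample complexity in [9], but does not remove informativity. Igarashi et al. [7] stabilize games on forests using ordinal data, and point out the contrast with [9]. They also rule out error below $1/3$ for games on a graph with a cycle. That proof exploits uncertainty over whether players want to be alone or together, an idea that we reuse in Section 4.4. Fioravanti et al. stabilize Bottom Responsive games with known singleton values [4], and study blocking probabilities in simple fractional and anonymous games [5]. We know of no earlier tight error bound or query bound for Top Responsive games with arbitrary representations.

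Lemma 3.2 adapts a greedy argument for digraphs by Harutyunyan et al. [6, Lemma 2.2]. The tournament in Theorem 4.2 is the one in their Proposition 2.6. The new step in that theorem is to make unsampled coalitions useless to the learner, although a stable partition always exists.

## 2 Preliminaries

Let $N$ be a set of $n$ players. A *coalition* is a nonempty subset of $N$. Player $i$ has a complete, transitive preference $\succeq_i$ over the coalitions containing her. For a partition $\pi$, let $\pi(i)$ be the part containing $i$. A coalition $S$ *blocks* $\pi$ if $S\succ_i\pi(i)$ for all $i\in S$. The *core* is the set of partitions that no coalition blocks.

### 2.1 Top Responsive Games and $\mathcal B$-games

A game is *Top Responsive* if the following hold for every player $i$ and all coalitions $S,T$ containing her.

1. Among the subsets of $S$ containing $i$, there is a unique most preferred one, her *choice set* $ch(i,S)$.
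2. If $ch(i,S)\succ_i ch(i,T)$, then $S\succ_i T$.
3. If $ch(i,S)=ch(i,T)$ and $S\subsetneq T$, then $S\succ_i T$.

In a *$\mathcal B$-game*, each player strictly ranks all players, herself included. She compares coalitions by their highest ranked member. If that member is the same, she prefers the smaller coalition, and is indifferent if the sizes are equal. These games are Top Responsive: $ch(i,S)$ consists of $i$ and her highest ranked member of $S$.

**Lemma 2.1.** *In a Top Responsive game, let $i\in S\subseteq R$. Then $S\succeq_i R$ if and only if $ch(i,R)\subseteq S$.*

*Proof.* If $ch(i,R)\subseteq S$, then $ch(i,S)=ch(i,R)$, and $S\succeq_i R$ by condition 3. Otherwise $ch(i,R)\succ_i ch(i,S)$ by condition 1, and $R\succ_i S$ by condition 2. □

### 2.2 Representation Functions

A *representation* consists of real-valued functions $v_i$ such that $v_i(S)\ge v_i(T)$ if and only if $S\succeq_i T$. The *label* of $S$ is $\vec v(S)=(v_i(S))_{i\in S}$. Under the *informativity* assumption of [9], the learner can decide from $v_i(S)$ and $v_i(T)$ whether $ch(i,S)\succ_i ch(i,T)$. Throughout this paper, representations are arbitrary.

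## 3 PAC Stability with Value Queries

Given a distribution $\mathcal D$ over coalitions, the *error* of a partition is

$$\operatorname{err}(\pi)=\Pr_{S\sim\mathcal D}[S\text{ blocks }\pi].$$

A learner receives labeled i.i.d. samples from $\mathcal D$. In a *value query*, it chooses a coalition $X$ and receives $\vec v(X)$. The learner may be randomized and its queries may be adaptive. We count queries in the worst case.

A learner *$(\varepsilon,\delta)$-stabilizes* a class if, for every game in the class, every representation and every $\mathcal D$, it outputs a partition with error less than $\varepsilon$ with probability at least $1-\delta$. The model of [9] also permits reporting an empty core. This is never correct for Top Responsive games [1], so we omit it. The *optimal error from samples* is the infimum of all $\varepsilon$ such that, for every $\delta>0$, the class can be $(\varepsilon,\delta)$-stabilized without queries.

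We treat samples as multisets. The first lemma is a standard uniform convergence bound; see [8] for a sharper dependence on $n$.

**Lemma 3.1.** *Fix a game and $\gamma>0$, and draw $m\ge (n\ln n+\ln\frac1\delta)/(2\gamma^2)$ samples. With probability at least $1-\delta$, the error of every partition is less than $\gamma$ plus the fraction of samples that block it.*

*Proof.* By Hoeffding's inequality, each partition violates the bound with probability at most $e^{-2m\gamma^2}$. There are at most $n^n$ partitions. □

**Lemma 3.2.** *Given a multiset $\mathcal S$ of labeled coalitions from any hedonic game, one can find in polynomial time pairwise disjoint members of $\mathcal S$ such that every partition containing them is blocked by at most $|\mathcal S|/2$ members of $\mathcal S$.*

*Proof.* Say that $T$ *beats* $S$ if $S\cap T\ne\emptyset$ and $T\succ_i S$ for all $i\in S\cap T$. This relation is asymmetric. By averaging over ordered intersecting pairs, some $S\in\mathcal S$ is beaten by at most half of the members that meet it. Select $S$, discard all members meeting it, and repeat. A coalition discarded in this step can block a partition containing $S$ only if it beats $S$. □

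## 4 Stabilizability without Informativity

We first consider samples alone, and then add value queries.

### 4.1 $\mathcal B$-games

Our lower bounds for samples come from tournaments. Vertices become coalitions, and an arc $a\to b$ means that the players common to the two coalitions prefer the first. We write $N^-(a)$ for the set of in-neighbors of $a$.

**Lemma 4.1.** *Let $w$ be a probability distribution on the vertex set $V$ of a tournament. Let $U=\{u_1,\dots,u_k\}\subseteq V$ satisfy $u_i\to u_j$ for all $i<j$, and put*

$$\mu=\min\Big\{w(U),\ \min_{a\in V}w(N^-(a))\Big\}.$$

*There are $\delta>0$, a player set, and a distribution with at most $k+1$ coalition sizes, on which no learner without queries $(\mu,\delta)$-stabilizes $\mathcal B$-games.*

*Proof.* For each arc $a\to b$, create a *cell* of two players if $b\in U$, and of one player otherwise. Let $s=4|V|$. The coalition $S_a$ consists of the cells of all arcs incident to $a$, together with enough private players to make $|S_{u_j}|=s+j$, and $|S_a|=s$ for $a\notin U$. Each coalition has more than $k$ private players. Hence:

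- for $a\ne b$, the set $S_a\cap S_b$ is a cell, and $|S_a\cup S_b|>s+k$;
- if $a\to b$ and $b\in U$, then $|S_a|<|S_b|$.

The distribution returns $S_a$ with probability $w(a)$. A player in the cell of $a\to b$ reports the value $2$ for $S_a$ and $1$ for $S_b$. A private player reports $1$.

For each partition $\pi$, we build a $\mathcal B$-game $\mathcal G_\pi$ with these labels. Fix a player $i$ and let $X=\pi(i)$. We specify the top of her ranking. The rest is arbitrary, with $i$ herself last.

If $i$ is private to $S_a$, she ranks first a member of $S_a\setminus X$ if there is one, and any member of $S_a\setminus\{i\}$ otherwise. Then $S_a\succ_i X$ unless $X=S_a$.

If $i$ is in the cell of $a\to b$, there are three cases.

1. *$S_a\setminus S_b\not\subseteq X$.* She ranks first a member of $S_a\setminus(S_b\cup X)$. She ranks second a member of $S_b\setminus X$ if there is one, and any member of $S_b\setminus\{i\}$ otherwise. Then $S_b\succ_i X$ unless $X=S_b$.
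2. *$S_a\setminus S_b\subseteq X$ and $b\notin U$.* The cell is $\{i\}$, so $S_a\subseteq X$. She ranks first any member of $S_a\setminus S_b$.
3. *$S_a\setminus S_b\subseteq X$ and $b\in U$.* She ranks first the other player of her cell. Then $S_b\succ_i X$ unless $S_a\subseteq X$ and $|X|\le|S_b|$.

In all three cases $S_a\succ_i S_b$, and $S_a\succ_i X$ unless $X=S_a$. In particular, her preferences have a representation with the prescribed labels.

It follows that $S_b$ blocks $\pi$ in $\mathcal G_\pi$ unless

$(*)$ $S_b\in\pi$, or there are an arc $a\to b$ and a part $X\supseteq S_a$ such that $b\notin U$ or $|X|\le s+k$.

Suppose that a part $X$ of size at most $s+k$ contains some $S_a$. No other $S_c$ is contained in a part: it meets $S_a$, so that part would be $X$, which is too small. Thus $(*)$ fails for every $b\in N^-(a)$. If there is no such part $X$, then $(*)$ fails for every $b\in U$. Either way, $\operatorname{err}(\pi)\ge\mu$ in $\mathcal G_\pi$.

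The learner's input has the same distribution in all these games. It outputs some $\pi$ with probability at least $n^{-n}$, so it fails on $\mathcal G_\pi$ with at least that probability. Take $\delta<n^{-n}$. □

**Theorem 4.2.** *The optimal error from samples is $1/2$, both for $\mathcal B$-games and for Top Responsive games.*

*Proof.* Lemmas 3.1 and 3.2 achieve every $\varepsilon>1/2$. For the lower bound, take $V=\mathbb Z_{2k+1}$ with arcs $a\to a+1,\dots,a\to a+k$. Let $w$ be uniform and $U=\{1,\dots,k\}$. Lemma 4.1 applies with $\mu=k/(2k+1)$, which tends to $1/2$. □

The construction needs no unusual encoding. Let $r_i(X)$ be the Borda score of the highest ranked member of $X$. The representation $n\,r_i(X)-|X|$ is informative. Each player reports at most two values, so an increasing affine transformation of this function produces her labels. It is therefore enough to hide the unit and the origin of each player's scale.

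### 4.2 $\mathcal B$-games with Two Coalition Sizes

The proof of Theorem 4.2 uses many coalition sizes. Most of the error is already present with two.

**Theorem 4.3.** *For $\mathcal B$-games and distributions with at most two coalition sizes, the optimal error from samples is $2/5$. Every larger error is achievable in polynomial time.*

*Proof.* For the lower bound, take a regular tournament on a set $Y$ of $2t+1$ vertices, which share weight $2/5$ equally. Add a vertex $u$ of weight $2/5$ and a vertex $x$ of weight $1/5$, with arcs $y\to u\to x\to y$ for all $y\in Y$. The in-neighborhoods of $u$ and $x$ each weigh $2/5$. That of $y\in Y$ weighs $\frac15+\frac25\cdot\frac{t}{2t+1}$. Apply Lemma 4.1 with $U=\{u\}$ and let $t\to\infty$.

For the upper bound, by Lemma 3.1 it suffices to find a partition blocked by at most $2/5$ of the samples. Call samples of the least observed size *small*, and the others *large*.

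While some remaining sample is weakly best, among the remaining samples, for all of its members, form it and discard every sample meeting it. No discarded sample can block. Let $R$ be the set of remaining players and $\mathcal S$ the remaining samples. We may assume $R\neq\emptyset$.

Let $\mathcal P$ consist of the large $S\in\mathcal S$ in which no member strictly prefers another large coalition of $\mathcal S$. An *atom* is an inclusion-minimal nonempty intersection of one or more members of $\mathcal P$. Atoms are disjoint, and every member of $\mathcal P$ contains one. By minimality, an atom $A$ equals $\bigcap\{S\in\mathcal P:i\in S\}$ for each $i\in A$, so atoms are easy to compute. Player $i$ is indifferent among the coalitions in this intersection. They therefore have the same highest ranked member, who lies in $A$. Hence $A\succeq_i S$ whenever $i\in A\subseteq S\in\mathcal P$.

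Let $\mathcal X$ consist of those $T\in\mathcal S\setminus\mathcal P$ for which $S\succeq_i T$ for some atom $A$, some $i\in A\cap T$, and some $S\in\mathcal P$ containing $A$. Let $\mathcal Y=\mathcal S\setminus(\mathcal P\cup\mathcal X)$. Consider three ways to partition $R$, with unused players left as singletons.

1. *Form $R$.* A blocking $S\in\mathcal S$ contains the highest ranked player in $R$ of each $i\in S$. So every $T\in\mathcal S$ with $T\succ_i S$ is smaller than $S$. If $S$ were small, the initial loop would not have stopped. Thus $S\in\mathcal P$, and at most $|\mathcal P|$ samples block.
2. *Form all atoms.* No member of $\mathcal P\cup\mathcal X$ blocks, so at most $|\mathcal Y|$ samples do.
3. *Apply Lemma 3.2 to $\mathcal Y$, then form every atom disjoint from the selected coalitions.* Let $S\in\mathcal P$ contain the atom $A$. Either $A$ is formed, or some $i\in A$ is in a selected $T\in\mathcal Y$, and then $T\succ_i S$. So $S$ does not block, and at most $|\mathcal X|+|\mathcal Y|/2$ samples do.

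Since

$$2|\mathcal P|+|\mathcal Y|+2\big(|\mathcal X|+|\mathcal Y|/2\big)=2|\mathcal S|,$$

the least of these three computable bounds is at most $2|\mathcal S|/5$. □

### 4.3 Top Responsive Games with Value Queries

By Lemma 2.1, querying $R$ and every $R\setminus\{j\}$ reveals all choice sets in $R$. The Top Covering Algorithm can therefore be run with $O(n^2)$ queries. For PAC stability, the number of queries need not depend on $n$.

**Theorem 4.4.** *For every integer $q\ge0$ and $\gamma,\delta\in(0,1)$, Top Responsive games can be $(\frac1{q+2}+\gamma,\delta)$-stabilized in polynomial time, using at most $q$ value queries and $O((n\log n+\log\frac1\delta)/\gamma^2)$ samples. In particular, for $\varepsilon\in(0,1)$ they can be efficiently $(\varepsilon,\delta)$-stabilized with $\lceil1/\varepsilon\rceil-1$ queries.*

*Proof.* We use Algorithm 1. Given sets $B_i\subseteq R$, call a nonempty $X\subseteq R$ *closed* if $B_i\subseteq X$ for all $i\in X$. The minimal closed sets are the sink strongly connected components of the digraph with arcs from each $i$ to $B_i$. They are disjoint and computable in polynomial time.

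**Algorithm 1** Stabilizing Top Responsive games with $q$ value queries

```
Input: q, a multiset 𝒮 of m labeled samples
 1: R ← N, π ← ∅
 2: repeat q times
 3:     query R
 4:     𝒞 ← {S ∈ 𝒮 : S ≻_i R for all i ∈ S}
 5:     if |𝒞| ≤ m/(q+2) then return π ∪ {R}
 6:     for each i ∈ R: B_i ← R ∩ ⋂{S ∈ 𝒮 : i ∈ S, S ⪰_i R}
 7:     add all minimal closed sets to π and remove their players from R
 8:     discard from 𝒮 all coalitions not contained in R
 9:     if R = ∅ then return π
10: end repeat
11: add to π the coalitions given by Lemma 3.2 for 𝒮
12: return π, with all unused players as singletons
```

We first show that no sample discarded in line 8 blocks the output. Let $R$ be the set queried in that iteration, and suppose that a blocking $S\subseteq R$ from $\mathcal S$ meets a minimal closed set $X$. For each $i\in S\cap X$, Lemma 2.1 gives $ch(i,R)\subseteq B_i\subseteq X$, and hence $X\succeq_i R$. Then $S\succ_i X\succeq_i R$, so $B_i\subseteq S$. Thus $S\cap X$ is closed, and $X\subseteq S$ by minimality. But now $ch(i,S)=ch(i,R)\subseteq X$, and Lemma 2.1 gives $X\succeq_i S$, a contradiction.

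Consequently, if the algorithm returns in line 5 or 9, at most $m/(q+2)$ samples block its output.

Every $S\in\mathcal C$ is closed, so it contains a minimal closed set and is discarded in line 8. Each completed iteration therefore discards more than $m/(q+2)$ samples. At line 11, at most $2m/(q+2)$ samples remain, and at most half of them block.

Lemma 3.1 now gives the first claim. For the second, take $q=\lceil1/\varepsilon\rceil-1$ and $\gamma=\varepsilon^2/2$, and note that $\frac1{q+2}\le\frac{\varepsilon}{1+\varepsilon}\le\varepsilon-\gamma$. □

The algorithm is ordinal: it only compares sampled and queried coalitions.

### 4.4 A Lower Bound on the Number of Queries

A query collects a value from every member of the coalition, so independent copies of a hard game can be examined simultaneously. To prevent this, we link the copies so that a query which learns about one copy usually learns nothing about the later ones.

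**Theorem 4.5.** *Fix $\delta\in(0,1)$ and $\eta\in(0,1/3)$. For all sufficiently small $\varepsilon$, a learner needs*

*(a) more than $(1-\eta)/\varepsilon$ value queries to $(\varepsilon,\delta)$-stabilize Top Responsive games;*

*(b) more than $(1/3-\eta)/\varepsilon$ value queries to $(\varepsilon,\delta)$-stabilize $\mathcal B$-games.*

*Both bounds hold with unlimited samples, for some $n\le8/\varepsilon$ and a known distribution over coalitions of size at most four.*

*Proof.* Set $\kappa=3$ for (a) and $\kappa=1$ for (b), and let $h=3/\kappa$. Choose $\theta>0$ so small that

$$\theta<\min\{1/9,\,1-\delta\}\qquad\text{and}\qquad(1/h-3\theta)(1-\theta)>1/h-\eta.$$

Let $L=\lfloor(1-\theta)/\varepsilon\rfloor$. Consider a learner making at most $q\le(1/h-\eta)/\varepsilon$ queries. For small $\varepsilon$, we have $q\le(1/h-3\theta)L$.

**The games.** There are $L$ disjoint *layers* $N_1,\dots,N_L$. Each has eight players $z,f,g,a,b,g^*,a^*,b^*$; we add the index of the layer when needed. We call $z$ the *hub*.

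A player in $N_j$ compares coalitions by their highest ranked member. If that member is the same, she compares them by the weight

$$|X|_j=|X\cap N_j|+\kappa\,|X\setminus N_j|,$$

and prefers smaller weight. Her choice set in $X$ consists of herself and the highest ranked member, and the game is Top Responsive. For $\kappa=1$ it is a $\mathcal B$-game.

The rankings of the players other than hubs begin as follows, where all names refer to the player's own layer. In every ranking, the unlisted players follow in a fixed order.

| Player | $f$ | $g$ | $a$ | $b$ | $g^*$ | $a^*$ | $b^*$ |
|---|---|---|---|---|---|---|---|
| Ranking begins | $g,\,z$ | $a,\,g^*$ | $z,\,b,\,a^*$ | $z,\,f,\,b^*$ | $g$ | $a$ | $b$ |

Each hub has one of two hidden types, *solitary* or *social*. The ranking of $z_j$ begins with the solitary hubs among $z_1,\dots,z_{j-1}$, in order of index. It continues with $z_j$ herself if she is solitary, and with $f_j,a_j$ if she is social.

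**The distribution.** In each layer, the *heavy* coalition $P=\{z,a,b\}$ has probability $(1-\theta)/L\ge\varepsilon$. Each of the five coalitions

$$Q=\{z,f\},\qquad W=\{f,g,a,b\},\qquad D_x=\{x,x^*\}\quad(x\in\{g,a,b\})$$

has probability $\theta/(5L)$.

**The representation.** Players other than hubs use fixed representations. A coalition $X\ni z_j$ *masks* $z_j$ if it contains a solitary hub $z_i$ with $i<j$. Define $v_{z_j}(X)$ as follows.

- If $X$ masks $z_j$, its value is $(3n+1)(L+1-i)-|X|_j$, where $i$ is the least such index. This value is positive.
- Otherwise, if $z_j$ is solitary, its value is $-|X|_j$.
- Otherwise, its value is $\phi_j(X)$. Here $\phi_j$ is a fixed negative function representing the preferences given by the ranking that begins $f_j,a_j$, scaled so that $\phi_j(Q_j)=-2$ and $\phi_j(P_j)=-3$.

These values represent the preferences above. Both types of hub report $-2$ for $Q$ and $-3$ for $P$, so samples carry no information about the types.

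Given a partition $\pi$, call $z_j$ *crowded* if $|\pi(z_j)|_j\ge4$. The part of an uncrowded hub contains at most $h$ hubs. If a hub is crowded, so is every other hub in her part: for $\kappa=1$ all weights agree, and for $\kappa=3$ any two hubs in one part are both crowded.

**Claim 1.** *If a solitary hub is crowded, then $\operatorname{err}(\pi)\ge\varepsilon$.*

Let $z$ be the solitary hub of least index in that part. She is crowded and not masked, so she values her part at most $-4$ and prefers $P$. Players $a$ and $b$ of her layer rank $z$ first. Each of them is either separated from $z$ or in a part of weight at least $4$, so both prefer $P$. The heavy coalition $P$ blocks, which proves Claim 1.

**Claim 2.** *If a social hub $z$ is not crowded, and $\pi(z)$ does not mask her, then one of the six coalitions of her layer blocks $\pi$.*

Suppose that none does. For $x\in\{g,a,b\}$, the coalition $D_x$ is the unique best one for $x^*$. Since it does not block,

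$(\dagger)$ either $D_x\in\pi$, or $\pi(x)$ contains a player whom $x$ ranks above $x^*$.

Similarly, $Q$ is the unique best coalition for $z$ among those that do not mask her. Since $Q$ does not block, either $Q\in\pi$ or $g\in\pi(f)$.

Suppose $Q\in\pi$. Then $b$ is with neither $z$ nor $f$, so $D_b\in\pi$ by $(\dagger)$. Now $a$ is with neither $z$ nor $b$, so $D_a\in\pi$. Finally $g$ is not with $a$, so $D_g\in\pi$. All four members of $W$ then prefer $W$, a contradiction.

Suppose $g\in\pi(f)$. Applying $(\dagger)$ to $g$ gives $a\in\pi(f)$. Applying it to $a$ shows that $\pi(f)$ contains $z$ or $b$. It cannot contain $z$, who would then be crowded. So $f,g,a,b$ share a part without $z$. Players $a$ and $b$ prefer $P$, since it contains $z$. Player $z$ prefers $P$, since it contains $a$ while her part contains neither $f$ nor $a$. This contradiction proves Claim 2.

**What the queries reveal.** Make each hub social with probability $\theta$, independently. Fix the learner's samples and random bits, which are independent of the types.

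To answer a query $X$, *inspect* the types of the hubs in $X$ in order of index, and stop at the first solitary one. All later hubs in $X$ are masked, so the inspected types determine the whole answer. Let the *history* be the record of all inspections and their outcomes. The history determines the output $\pi$. Conditioned on it, the uninspected types are still independent, each social with probability $\theta$.

Each query inspects at most one solitary hub. With probability $1-o(1)$ as $\varepsilon\to0$, there are at most $2\theta L$ social hubs in total. Hence, with probability $1-o(1)$, the number $I$ of distinct inspected hubs satisfies

$$I\le q+2\theta L\le(1/h-\theta)L.$$

Condition on any history with $I\le(1/h-\theta)L$. There are two cases.

*Some uninspected hub is crowded.* She is solitary with probability $1-\theta$. In that event, $\operatorname{err}(\pi)\ge\varepsilon$ by Claim 1.

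*No uninspected hub is crowded.* Call the hub of least index in a part its *leader*. At most $I$ parts have an inspected leader, and each of them contains at most $h-1$ uninspected hubs. So at least $L-hI$ uninspected hubs lie in parts with an uninspected leader. The number of uninspected leaders is therefore at least

$$(L-hI)/h\ge\theta L.$$

These leaders are neither crowded nor masked by their parts. Since $\theta$ is fixed, at least $5/\theta$ of them are social with probability $1-o(1)$, uniformly over such histories. By Claim 2, each of their layers contributes at least $\theta/(5L)$ to the error. Thus $\operatorname{err}(\pi)\ge1/L\ge\varepsilon$.

Altogether, the learner fails with probability at least $1-\theta-o(1)$, which exceeds $\delta$ for small $\varepsilon$. By averaging, it fails with probability greater than $\delta$ on some fixed assignment of types. □

**Remark 4.6.** Part (a) also holds when singleton values are known, with twice as many players. Replace each player by two copies, and double the coalitions in the distribution. For a set $X$ of copies, let $X^\circ$ be the set of players with both copies in $X$, and let $t(X)$ count the unpaired copies. A copy of $i$ values $X$ at $v_i(X^\circ)-\xi\,t(X)$ if $i\in X^\circ$, and at $-K-|X|$ otherwise. Choose $\xi>0$ small and $K$ large, uniformly over our finitely many games. The new games are Top Responsive, and all singleton values equal $-K-1$. A query to $X$ is simulated by one to $X^\circ$. An output partition is mapped to its nonempty sets $X^\circ$, completed with singletons. If $S$ blocks this image, then the double of $S$ blocks the output.

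## 5 Conclusions and Future Work

Without informativity, samples from a Top Responsive game give no better worst-case guarantee than samples from an arbitrary hedonic game. The missing information can be recovered with $(1+o(1))/\varepsilon$ value queries, and this number is asymptotically optimal.

Several questions remain. For $\mathcal B$-games, the leading constant in the number of queries lies between $1/3$ and $1$, and our query lower bound uses players who may prefer to be alone. For any fixed number $r\ge3$ of coalition sizes, we only know that their optimal error from samples lies between $2/5$ and $1/2$. Finally, the failure probability in Theorem 4.2 tends to zero as $\varepsilon$ approaches $1/2$. It would be interesting to determine the best error from samples at a fixed confidence level.
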